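# Spectral gap and cluster variance of weighted graphs: the sharp leading constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the Laplacian eigenvalues of a connected weighted graph, and put $t=\lambda_k/\lambda_{k+1}$. We prove that the $(k+1)$-variance of the optimal $k$-dimensional representatives is at most $(1+Ct)(\lambda_1+\dots+\lambda_k)/\lambda_{k+1}$, where $C$ is an absolute constant. The leading constant 1 is best possible for every $k$. Bolla and Tusnády obtained the factor 1 for $k=1$, and conjectured the factor $k$ for well-separated representatives. When $t$ is below an absolute constant, our estimate extends to every Euclidean representation, with its quadratic form in place of the eigenvalue sum and with the factor $1+C/\ln(1/t)$.

## 1. Basic notions

Let $G=(V,W)$ be a connected graph on $n$ vertices with edge weights $w_{xy}=w_{yx}\ge0$. The vertices carry positive weights $\pi(x)$ of total sum 1. A *representation* is a map $X$ from $V$ into a Euclidean space, whose product and norm are written $z\cdot z'$ and $|z|$. Put

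$$\langle X,Y\rangle:=\sum_x\pi(x)\,X(x)\cdot Y(x),\qquad \|X\|^2:=\langle X,X\rangle,\qquad Q(X):=\sum_{\{x,y\}}w_{xy}|X(x)-X(y)|^2 .$$

Operators on real functions act on representations coordinatewise. Thus $Q(X)=\langle X,\Delta X\rangle$, where

$$\Delta f(x):=\frac1{\pi(x)}\sum_yw_{xy}(f(x)-f(y))$$

is the *Laplacian*. The main case is that of *degree weights*, $\pi(x)=\sum_yw_{xy}$, with $W$ scaled accordingly. Then $\Delta$ is similar to the normalized Laplacian, denoted by $C_D$ in [1]. Our upper bounds hold for any $\pi$.

Let $u_0=1,u_1,\dots,u_{n-1}$ be orthonormal eigenfunctions of $\Delta$, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. Fix $1\le k\le n-2$. The *optimal $k$-dimensional representation* is $X^*:=(u_1,\dots,u_k)$, and $Q(X^*)=\lambda_1+\dots+\lambda_k$. Let $\Pi$ be the orthogonal projection onto $U:=\operatorname{span}(u_0,\dots,u_k)$. We call a representation *spectral* if its coordinates lie in $U$.

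We shall use the normalization

$$t:=\lambda_k/\lambda_{k+1},\qquad L:=\Delta/\lambda_{k+1},\qquad \mathcal E(X,Y):=\langle X,LY\rangle,\qquad \mathcal E(X):=\mathcal E(X,X).$$

The eigenvalues of $L$ are at most $t$ on $U$ and at least 1 on $U^\perp$. Hence the *excess*

$$\sigma(f):=\mathcal E(f-\Pi f)-\|f-\Pi f\|^2$$

of a scalar or vector valued function satisfies $0\le\sigma(f)\le\mathcal E(f)$, and

$$\|f\|^2+\sigma(f)\le\mathcal E(f)+\|\Pi f\|^2. \tag{1.1}$$

For orthogonal projections $M$ and $\Pi$ of equal rank we have

$$\|M-\Pi\|=\|(I-\Pi)M\|=\|(I-M)\Pi\|, \tag{1.2}$$

each being the sine of the largest principal angle between their ranges.

The letter $C$ denotes absolute constants, which may change from line to line. Constants implied by $O(\cdot)$ are also absolute, and $t_0>0$ is a sufficiently small absolute constant. None of them is optimized.

## 2. Classification of the representatives

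**Definition 2.1.** For a partition $\mathcal P$ of $V$, let $M_{\mathcal P}$ be the orthogonal projection which replaces a function by its weighted mean on each class. Put $S^2(\mathcal P,X):=\|X-M_{\mathcal P}X\|^2$. The *$m$-variance* $S_m^2(X)$ is the minimum of this quantity over partitions into $m$ classes. Equivalently,

$$S_m^2(X)=\min_{c_1,\dots,c_m}\ \sum_x\pi(x)\min_j|X(x)-c_j|^2 .$$

For degree weights, Bolla and Tusnády [1, Theorem 5.1] proved that $S_2^2(u_1)\le\lambda_1/\lambda_2$. Their Conjecture 5.2 asserts that

$$S_{k+1}^2(X^*)\le k\cdot\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}} \tag{2.1}$$

if the representatives form $k+1$ well-separated clusters. In [2] the bound is given without the factor $k$, but for $2^k$ clusters. In [8] a single nonnegative function is approximated by a step function with about $2k$ values, with an error controlled by the $k$th eigenvalue.

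For exactly $k+1$ clusters, the structure theorem of [14], as sharpened in [11, Lemma 4.1], gives $S_{k+1}^2(X^*)\le(k+1)\varrho/\lambda_{k+1}$. Here $\varrho$ is the least possible maximum conductance of the classes of a $(k+1)$-partition. The numerator $(k+1)\varrho$ is always at least $\lambda_1+\dots+\lambda_k$. Bounding it from above by higher-order Cheeger inequalities [9, 10] costs a square root and a factor depending on $k$.

Our first theorem uses the eigenvalues only, and assumes no separation.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every connected weighted graph and every $1\le k\le n-2$,*

$$S_{k+1}^2(X^*)\le\Big(1+C\frac{\lambda_k}{\lambda_{k+1}}\Big)\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}} .$$

So the constant 1 of the two-cluster theorem is recovered as the gap grows, uniformly in $k$, $n$ and the cluster sizes. In Section 5 we show that this constant cannot be lowered for any $k$, and that the correction term cannot be omitted.

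In particular, (2.1) holds without separation whenever $k\ge1+Ct$. This covers all sufficiently large $k$, and all $k\ge2$ when $t\le1/C$. The remaining cases are treated here only under a separation hypothesis (Proposition 5.3).

A large gap in fact controls every representation.

**Theorem 2.3.** *There are absolute constants $t_0>0$ and $C$ such that the following hold whenever $t=\lambda_k/\lambda_{k+1}\le t_0$.*

(i) *Every spectral representation $X$ satisfies*

$$S_{k+1}^2(X)\le(1+Ct)\frac{Q(X)}{\lambda_{k+1}} .$$

(ii) *Every representation $X$, of any dimension, satisfies*

$$S_{k+1}^2(X)\le\Big(1+\frac C{\ln(1/t)}\Big)\frac{Q(X)}{\lambda_{k+1}} .$$

**Corollary 2.4.** *If $t\le t_0$, there is a random $(k+1)$-partition $\mathcal P$ such that every real function $f$ satisfies*

$$\mathbb E\,\|f-M_{\mathcal P}f\|^2\le\Big(1+\frac C{\ln(1/t)}\Big)\frac{Q(f)}{\lambda_{k+1}} .$$

*There is also a random $(k+1)$-partition for which this holds with the factor $1+Ct$ for every $f\in U$. For the latter,*

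$$\mathbb E\,S^2(\mathcal P,u_i)\le(1+Ct)\,\lambda_i/\lambda_{k+1}\qquad(i=1,\dots,k).$$

For comparison, $\|f-\Pi f\|^2\le Q(f)/\lambda_{k+1}$, and no fixed subspace of dimension $k+1$ has a better constant. Under a large gap, step functions on a random partition therefore have almost the same guarantee as the eigenfunctions.

As in [1] and [8], our test function is a Lipschitz function of the representatives. We use the distance $g$ from a set of centres. By (1.1), its squared norm exceeds $\mathcal E(X)$ by at most $\|\Pi g\|^2-\sigma(g)$. The main step, Lemma 4.3, chooses the centres so that the excess pays for all but $O(t)\mathcal E(X)$ of the term $\|\Pi g\|^2$.

## 3. Cores of the clusters

In this section $t\le t_0$. Put $P:=e^{-4L}$ and $\kappa:=1-e^{-4}>0.98$. The matrix $P$ is stochastic and reversible with respect to $\pi$. The eigenvalues of $I-P$ lie in $[0,4t]$ on $U$ and in $[\kappa,1]$ on $U^\perp$.

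Let $(\xi,\zeta)$ be a random pair of vertices with the symmetric distribution $\pi(x)P(x,y)$. Write $\nabla f:=f(\xi)-f(\zeta)$ and

$$\mathcal D(f):=\tfrac12\mathbb E|\nabla f|^2=\langle f,(I-P)f\rangle\le4\mathcal E(f).$$

For $A\subset V$ let $\partial A:=\Pr(\xi\in A,\zeta\notin A)=\mathcal D(1_A)$. For nonempty $A$ let $\phi(A):=\partial A/\pi(A)$.

**Definition 3.1.** A nonempty set $B\subset V$ is a *core* if $\phi(B)\le6000t$ and $P(x,V\setminus B)\le3/4$ for every $x\in B$.

**Proposition 3.2.** *If $t\le t_0$, there are disjoint cores $B_0,\dots,B_k$. The orthogonal projection $M$ onto the span of their indicators satisfies $\|M-\Pi\|^2\le Ct$.*

This is an auxiliary result, and the cores need not cover $V$. We add sets one at a time and reduce the error after each addition, a scheme used by Kitaev [7] for approximate algebras. The ham sandwich theorem was applied to Laplacian eigenvalues by Funano [4]. The final trimming is a form of the cut improvement in [13] and in [10, Section 3], where it is credited to Lau.

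**Proof.** Let $\theta_m$ be the minimum of $\max_j\phi(A_j)$ over families of $m$ disjoint nonempty sets.

*Error reduction.* We first show that

$$\theta_m\le1/16\quad\text{implies}\quad\theta_m\le3000t. \tag{3.1}$$

Let $\phi(A)\le\theta\le1/16$ and $p:=P1_A$. Treating $U$ and $U^\perp$ separately, we get

$$\mathcal D(p)=\langle1_A,P^2(I-P)1_A\rangle\le(4t+e^{-8}\theta)\pi(A).$$

Since $\sum_x\pi(x)|p(x)-1_A(x)|=2\partial A$, the set $Z:=\{|p-1_A|\ge1/4\}$ has weight at most $8\partial A$.

Let $\bar p$ be $p$ truncated to $[1/2,3/4]$. Outside $Z$ it equals $1/2+1_A/4$, so $\Pr(\nabla\bar p\ne0)\le2\partial A+2\pi(Z)\le18\partial A$. By the Cauchy–Schwarz inequality,

$$\int_{1/2}^{3/4}\partial\{p>u\}\,du=\tfrac12\mathbb E|\nabla\bar p|\le3\sqrt{\partial A\cdot\mathcal D(p)} .$$

Each of these level sets contains $A\setminus Z$, which has weight at least $\pi(A)/2$. One of them, say $A'$, therefore satisfies

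$$\phi(A')^2\le576\,\theta\,(4t+e^{-8}\theta).$$

Apply this to each member of an optimal family $A_1,\dots,A_m$. The new sets are disjoint, because $A_j'\subset\{P1_{A_j}>1/2\}$ and $\sum_jP1_{A_j}\le1$. Hence $\theta_m^2\le576\,\theta_m(4t+e^{-8}\theta_m)$. As $576e^{-8}<1/5$, (3.1) follows.

*Adding a set.* We have $\theta_1=0$. Suppose that $m\le k$ and that $A_1,\dots,A_m$ are disjoint with $\phi(A_j)\le3000t$.

The ham sandwich theorem for arbitrary measures [5] states that, given at most $k$ finite Borel measures on $\mathbb R^k$, some affine hyperplane leaves at most half of each measure in each open half-space. Apply it to the images under $X^*$ of the restrictions of $\pi$ to the $A_j$. We obtain a nonzero $f\in U$ such that each of $\{f>0\}$ and $\{f<0\}$ contains at most half of the weight of every $A_j$.

Since $\mathcal D(f_+)+\mathcal D(f_-)\le\mathcal D(f)\le4t\|f\|^2$, some nonzero $h\in\{f_+,f_-\}$ has $\mathcal D(h)\le4t\|h\|^2$. The usual Cheeger computation gives

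$$\int_0^\infty\partial\{h^2>u\}\,du=\tfrac12\mathbb E|\nabla(h^2)|\le\sqrt{2\mathcal D(h)}\,\|h\|\le\sqrt{8t}\int_0^\infty\pi\{h^2>u\}\,du .$$

So there is a nonempty set $A$ with $\phi(A)\le\sqrt{8t}$ and $\pi(A\cap A_j)\le\pi(A_j)/2$ for all $j$. Put

$$J:=\{j:\ \Pr(\xi\in A_j\cap A,\ \zeta\in A_j\setminus A)>\pi(A_j)/64\}.$$

Then $\sum_{j\in J}\pi(A_j)\le64\,\partial A$. The set $A':=A\setminus\bigcup_{j\in J}A_j$ thus has $\pi(A')\ge\pi(A)-64\,\partial A$ and $\partial A'\le65\,\partial A$. For small $t_0$ it is nonempty and $\phi(A')\le1/16$. For $j\notin J$,

$$\phi(A_j\setminus A)\le2(3000t+1/64)\le1/16 .$$

The sets $A'$, $A_j$ $(j\in J)$ and $A_j\setminus A$ $(j\notin J)$ are disjoint, so $\theta_{m+1}\le1/16$. By (3.1) and induction, $\theta_{k+1}\le3000t$.

*Trimming.* For each of the $k+1$ sets $A$ so obtained, choose $B\subset A$ minimizing $\partial B+\frac12\pi(A\setminus B)$. Comparison with $A$ gives $\partial B\le\partial A$ and $\pi(A\setminus B)\le2\partial A\le\pi(A)/2$. Hence $\phi(B)\le6000t$.

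Deleting a vertex $x$ from $B$ changes the objective by

$$\pi(x)\big(P(x,B\setminus\{x\})-P(x,V\setminus B)+\tfrac12\big)\le\pi(x)\big(\tfrac32-2P(x,V\setminus B)\big).$$

This change is nonnegative, so $B$ is a core.

*The projection.* If $f=\sum_j\alpha_j1_{B_j}$, then

$$\kappa\|f-\Pi f\|^2\le\mathcal D(f)\le2\sum_j\alpha_j^2\,\partial B_j\le Ct\|f\|^2 .$$

Now apply (1.2). □

## 4. Proofs of the theorems

In Lemmas 4.1 and 4.3 we assume $t\le t_0$ and use the cores and the projection $M$ of Proposition 3.2. For $B=B_j$, let $\operatorname{av}_B$ denote the $\pi$-weighted average over $B$, and put

$$\mathcal D_B(f,h):=\frac1{2\pi(B)}\,\mathbb E[\nabla f\cdot\nabla h;\ \xi,\zeta\in B].$$

The symmetry of $(\xi,\zeta)$ gives

$$\operatorname{av}_B\big(f\cdot(I-P)h\big)=\mathcal D_B(f,h)+\frac1{\pi(B)}\,\mathbb E[f(\xi)\cdot\nabla h;\ \xi\in B,\zeta\notin B]. \tag{4.1}$$

**Lemma 4.1.** *If $B$ is one of the $B_j$ and $\operatorname{av}_Bf=0$, then $\operatorname{av}_B|f|^2\le8\,\mathcal D_B(f,f)$.*

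**Proof.** Put $H:=f1_B$. Then $MH=0$, so $\|\Pi H\|^2\le Ct\|H\|^2$ and

$$\mathcal D(H)\ge\kappa(1-Ct)\|H\|^2\ge\tfrac78\|H\|^2 .$$

Since $B$ is a core, we also have

$$\mathcal D(H)=\pi(B)\mathcal D_B(f,f)+\sum_{x\in B}\pi(x)|f(x)|^2P(x,V\setminus B)\le\pi(B)\mathcal D_B(f,f)+\tfrac34\|H\|^2.\qquad\square$$

**Lemma 4.2.** *Let $b>0$. Let $\tau$ be the nearest point projection onto the ball $\{|z|\le b\}$, and put $\chi(z):=\min\{1,2|z|/b\}$. Then, with $\beta:=(\tau(z')-\tau(z))\cdot(z'-z)$,*

$$|\tau(z')-\tau(z)|^2\le\beta,\qquad|\chi(z')-\chi(z)|\,|z'-z|\le2\beta/b .$$

**Proof.** The first inequality holds for the projection onto any closed convex set. For the second we may assume $|z|<b/2$, since the left side vanishes if both points have norm at least $b/2$.

Let $z''$ be the point of the segment $[z,z']$ at distance $\ell:=\min\{|z'-z|,b/2\}$ from $z$. Both $z$ and $z''$ are fixed by $\tau$. By the first inequality applied to $z',z''$, we have $(\tau(z')-\tau(z''))\cdot(z'-z)\ge0$. Thus $\beta\ge\ell|z'-z|$, while $|\chi(z')-\chi(z)|\le2\ell/b$. □

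The centres in the next lemma are Huber's location estimates [6] on the cores. Testing against a truncation, as we do below, is a standard device for elliptic equations with integrable data.

**Lemma 4.3.** *Let $t\le t_0$, let $X$ be spectral, and let $0<\gamma\le1/4$. There are points $c_0,\dots,c_k$ such that $g(x):=\min_j|X(x)-c_j|$ satisfies*

$$\|\Pi g\|^2\le C\gamma^{-4}t\,\mathcal E(X)+32\gamma^2\sigma(g).$$

**Proof.** Define

$$a_j:=\operatorname{av}_{B_j}|(I-P)X|+\frac1{\pi(B_j)}\,\mathbb E\big[|\nabla X|;\ \xi\in B_j,\zeta\notin B_j\big].$$

As $X$ is spectral, $\|(I-P)X\|^2\le4t\,\mathcal D(X)$. The Cauchy–Schwarz inequality therefore gives

$$\sum_j\pi(B_j)a_j^2\le2\|(I-P)X\|^2+2\sum_j\phi(B_j)\,\mathbb E\big[|\nabla X|^2;\ \xi\in B_j\big]\le Ct\,\mathcal E(X). \tag{4.2}$$

*Choice of the centres.* Fix $j$ and omit the index. If $a=0$, then $\mathcal D_B(X,X)=0$ by (4.1), so $X$ is constant on $B$ by Lemma 4.1. Let $c$ be this constant.

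If $a>0$, put $b:=32a/\gamma^2$ and take $\tau,\chi$ from Lemma 4.2. The map $\tau$ is the gradient of the function $\psi$ which equals $|z|^2/2$ for $|z|\le b$ and $b|z|-b^2/2$ otherwise. Let $c$ minimize $\operatorname{av}_B\psi(X-c)$. Then $Z:=\tau(X-c)$ has mean zero on $B$.

Since $|Z|\le b$, (4.1) gives $\mathcal D_B(Z,X)\le ab$. By Lemmas 4.1 and 4.2,

$$\operatorname{av}_B|Z|^2\le8\,\mathcal D_B(Z,Z)\le8\,\mathcal D_B(Z,X)\le8ab .$$

The function $h:=\chi(X-c)$ lies between 0 and $\min\{1,2|Z|/b\}$. Consequently

$$\operatorname{av}_Bh^2\le32a/b=\gamma^2. \tag{4.3}$$

*The mean of $g$ on a core.* Now all centres are chosen, and $|\nabla g|\le|\nabla X|$. Put

$$R:=(I-P)g-\kappa(g-Mg),\qquad\bar g:=\operatorname{av}_Bg,\qquad r:=(\operatorname{av}_BR^2)^{1/2}.$$

We claim that

$$\bar g\le22\gamma^{-2}a+\sqrt2\,\gamma r. \tag{4.4}$$

If $a=0$, then $g$ vanishes on $B$. Otherwise Lemma 4.2 gives $\mathcal D_B(h,g)\le(2/b)\mathcal D_B(Z,X)\le2a$. By (4.1), $\operatorname{av}_B(h\,(I-P)g)\le3a$. Since $Mg=\bar g$ on $B$, it follows from (4.3) that

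$$\kappa\operatorname{av}_B\big(h(g-\bar g)\big)\le3a+\gamma r .$$

Where $h<1$ we have $g\le|X-c|<b/2$. Hence $g\le b/2+hg$ everywhere. Averaging over $B$ and using $\operatorname{av}_Bh\le\gamma$, we obtain

$$\bar g\le16\gamma^{-2}a+\gamma\bar g+(3a+\gamma r)/\kappa .$$

As $\gamma\le1/4$ and $\kappa>0.98$, this proves (4.4).

*Summation.* We can write

$$R=(I-P)\Pi g+(e^{-4}I-P)(g-\Pi g)+\kappa(M-\Pi)g .$$

For $\lambda\ge1$ we have $(e^{-4}-e^{-4\lambda})^2\le\lambda-1$. So the middle term has squared norm at most $\sigma(g)$, and

$$\|R\|^2\le2\sigma(g)+Ct\|g\|^2 .$$

Square (4.4), multiply by $\pi(B)$ and sum over the cores. By (4.2),

$$\|Mg\|^2\le C\gamma^{-4}t\,\mathcal E(X)+4\gamma^2\|R\|^2 .$$

Therefore

$$\|\Pi g\|^2\le2\|Mg\|^2+Ct\|g\|^2\le C\gamma^{-4}t\,\mathcal E(X)+16\gamma^2\sigma(g)+Ct\|g\|^2 .$$

Finally, $\mathcal E(g)\le\mathcal E(X)$, so $\|g\|^2\le\mathcal E(X)+\|\Pi g\|^2$ by (1.1). For small $t_0$ the last coefficient $Ct$ is at most $1/2$, and rearranging proves the lemma. □

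When $t>t_0$ a rough estimate will be enough. It uses determinantal sampling. Inequality (4.6) below is a special case of the coupling of Møller and O'Reilly [12], and a related rounding principle is due to Frenkel and Weiner [3]. We include a direct proof.

**Lemma 4.4.** *For any value of $t$, we have $S_{k+1}^2(X^*)\le10\,\mathcal E(X^*)+1$.*

**Proof.** Put $F:=(u_0,\dots,u_k)$, $K(x,y):=F(x)\cdot F(y)$ and $s(x,y):=K(x,x)+K(y,y)$. Note that $K(x,x)\ge1$.

The matrix with entries $1/s(x,y)=\int_0^\infty e^{-vK(x,x)}e^{-vK(y,y)}\,dv$ is positive semidefinite. By Schur's product theorem there is a representation $\Phi$ with $\Phi(x)\cdot\Phi(y)=2K(x,y)^2/s(x,y)$. Omitting the arguments of $K$ and $s$, we have

$$|\Phi(x)-\Phi(y)|^2=\frac{(s-2K)(s+2K)}s\le2|F(x)-F(y)|^2 .$$

Moreover,

$$\|\Phi\|^2=k+1=\sum_{x,y}\pi(x)\pi(y)K^2,\qquad\|\Pi\Phi\|^2=\sum_{x,y}\pi(x)\pi(y)\frac{2K^3}s .$$

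So (1.1) yields

$$\sum_{x,y}\pi(x)\pi(y)K(x,y)^2\,\frac{|F(x)-F(y)|^2}{s(x,y)}\le2\mathcal E(X^*). \tag{4.5}$$

Choose a $(k+1)$-element set $Y\subset V$ with probability equal to the squared determinant of the vectors $\sqrt{\pi(y)}F(y)$, $y\in Y$. By the Cauchy–Binet formula these probabilities sum to 1, and

$$\Pr(Y\subset A)=\det\Gamma_A,\qquad\text{where }\ \Gamma_A:=\sum_{y\in A}\pi(y)F(y)F(y)^{\mathrm T}.$$

The eigenvalues of $\Gamma_A$ lie in $[0,1]$, so its determinant is at most its least eigenvalue. Hence, for every $x$,

$$\Pr(Y\subset A)\le\sum_{y\in A}\pi(y)\frac{K(x,y)^2}{K(x,x)}. \tag{4.6}$$

Let $q(x,y):=\min\{|F(x)-F(y)|^2,|F(x)|^2\}$. Integrating (4.6) over the sets $A=\{y:q(x,y)>v\}$, $v>0$, gives

$$\mathbb E\min_{y\in Y}q(x,y)\le\sum_y\pi(y)\frac{K(x,y)^2}{K(x,x)}\,q(x,y).$$

If $|F(y)|\le2|F(x)|$, then $s\le5K(x,x)$. Otherwise $s\le5|F(x)-F(y)|^2$. In both cases

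$$q(x,y)\le5K(x,x)\,|F(x)-F(y)|^2/s(x,y).$$

Take the origin and the points $F(y)$, $y\in Y$, as centres. By (4.5), their expected cost is at most $10\,\mathcal E(X^*)$. Thus $S_{k+2}^2(X^*)=S_{k+2}^2(F)\le10\,\mathcal E(X^*)$.

Finally, $S^2(\mathcal P,X^*)=\operatorname{tr}\Pi(I-M_{\mathcal P})$. Merging two classes subtracts a rank one projection from $M_{\mathcal P}$, and so increases this trace by at most 1. □

**Proof of Theorem 2.3.** (i) Apply Lemma 4.3 with $\gamma=1/6$, so that $32\gamma^2<1$. By (1.1),

$$S_{k+1}^2(X)\le\|g\|^2\le\mathcal E(X)+\|\Pi g\|^2-\sigma(g)\le(1+Ct)\,\mathcal E(X).$$

(ii) The constant case being trivial, assume $\mathcal E(X)=1$. Write $X=Y+H$ with $Y:=\Pi X$. Then $\mathcal E(Y)\le1$ and $\|H\|\le1$.

Apply Lemma 4.3 to $Y$ with $\gamma=t^{1/6}$. Let $c_0,\dots,c_k$ be the resulting centres and $g_0:=\min_j|Y-c_j|$. Since $\sigma(g_0)\le\mathcal E(Y)\le1$, we have

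$$\|\Pi g_0\|=O(t^{1/6}),\qquad\|g_0\|\le2 .$$

We shall show that these centres also serve for $X$. Put $\varepsilon:=6/\ln(1/t)$, and note that $t^{1/12}=O(\varepsilon)$. The self-adjoint operator $T:=e^{-L/\sqrt t}$ has nonnegative entries, and

$$\|T-\Pi\|\le\sqrt t,\qquad\|LT\|\le\sqrt t .$$

*Splitting $H$.* Let $v:=T|H|$. Pointwise, $\int_0^\infty v\,(|H|-\mu v)_+\,d\mu\le|H|^2/2$. Averaging over $[1,t^{-1/12}]$ with respect to $d\mu/\mu$, we find a $\mu$ in this interval for which $\rho:=\mu v$ satisfies

$$\langle\rho,(|H|-\rho)_+\rangle\le\varepsilon .$$

Let $H_1(x)$ be the projection of $H(x)$ onto the ball of radius $\rho(x)$ about the origin, and let $H_2:=H-H_1$. Then

$$|H_1|\le\rho,\qquad\langle\rho,|H_2|\rangle\le\varepsilon,\qquad\|H_1\|\le1,\qquad\|H_2\|\le1 .$$

Put $g:=\min_j|Y+H_2-c_j|$, so that $0\le g\le g_0+|H_2|$ and $\|g\|\le3$. By the triangle inequality and (1.1),

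$$S_{k+1}^2(X)\le\big\|g+|H_1|\big\|^2\le\mathcal E(Y+H_2)+\mathcal E(H_1)+\|\Pi g\|^2+\|\Pi H_1\|^2+2\langle g,\rho\rangle. \tag{4.7}$$

*The last three terms of (4.7).* We have $T|H_2|\le v\le\rho$. Hence, for both $f=H_2$ and $f=|H_2|$,

$$\|\Pi f\|^2\le\langle f,Tf\rangle+\sqrt t\le\langle|H_2|,\rho\rangle+\sqrt t=O(\varepsilon).$$

Since $\Pi H_1=-\Pi H_2$, this gives $\|\Pi H_1\|^2=O(\varepsilon)$. From $0\le Tg\le Tg_0+T|H_2|$ we get

$$\|\Pi g\|\le\|\Pi g_0\|+\big\|\Pi|H_2|\big\|+6\sqrt t=O(\sqrt\varepsilon).$$

Also,

$$\langle g,\rho\rangle\le\mu\langle Tg_0,|H|\rangle+\varepsilon\le\mu\big(\|\Pi g_0\|+2\sqrt t\big)+\varepsilon=O(\varepsilon).$$

*The first two terms of (4.7).* Their sum equals $1-2\mathcal E(Y,H_1)-2\mathcal E(H_2,H_1)$. Here $|\mathcal E(Y,H_1)|\le\|LY\|\le\sqrt t$.

For all $x,y$ we have $H_2(x)\cdot H_1(x)=|H_2(x)|\rho(x)$ and $H_2(x)\cdot H_1(y)\le|H_2(x)|\rho(y)$. Therefore

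$$(H_2(x)-H_2(y))\cdot(H_1(x)-H_1(y))\ge(|H_2(x)|-|H_2(y)|)(\rho(x)-\rho(y)).$$

Summing over the edges gives

$$\mathcal E(H_2,H_1)\ge\mathcal E(|H_2|,\rho)=\mu\langle|H_2|,LT|H|\rangle\ge-\mu\sqrt t .$$

Thus the right side of (4.7) is at most $1+O(\varepsilon)$. □

**Proof of Theorem 2.2.** For $t\le t_0$ use Theorem 2.3(i). If $t>t_0$, then $\mathcal E(X^*)\ge t>t_0$, and Lemma 4.4 gives

$$S_{k+1}^2(X^*)\le(10+1/t_0)\,\mathcal E(X^*).$$

This is at most $(1+Ct)\,\mathcal E(X^*)$ once $C\ge(9+1/t_0)/t_0$. □

**Proof of Corollary 2.4.** Let $\alpha$ be the factor in Theorem 2.3(ii). A positive semidefinite operator $\Gamma$ of trace 1 can be written as $\sum_i\langle f_i,\cdot\rangle f_i$. With $X:=(f_i)_i$,

$$\operatorname{tr}\Gamma(I-M_{\mathcal P}-\alpha L)=S^2(\mathcal P,X)-\alpha\,\mathcal E(X).$$

For every $\Gamma$, some $(k+1)$-partition makes this expression nonpositive. The expression is linear in $\Gamma$, and the operators $\Gamma$ form a compact convex set. By the minimax theorem, one distribution on partitions makes its expectation nonpositive for all $\Gamma$. Operators of rank one give the first statement. For the second, restrict to operators with range in $U$ and use Theorem 2.3(i). □

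## 5. Sharpness and the role of the gap

The examples in the next two propositions have degree weights.

**Proposition 5.1.** *For every $k\ge1$ and $0<t<1/3$ there is a connected weighted graph with $\lambda_k/\lambda_{k+1}=t$ and*

$$S_{k+1}^2(X^*)=\frac1{1+kt}\cdot\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}} .$$

*If $kt\le1$, then for every $(k+1)$-partition $\mathcal P$ of this graph some nonconstant $f\in U$ has $S^2(\mathcal P,f)\ge(k/2)\,Q(f)/\lambda_{k+1}$.*

**Proof.** Take $k+1$ disjoint edges of weight 1, which we call pairs. Join all their endpoints to a new vertex $o$ by edges of weight $w:=t/(1-2t)<1$, and normalize. With $a:=w/(1+w)$, the eigenvalues are $0$, $a$ ($k$ times), $1+a$, and $2-a$ ($k+1$ times). The eigenfunctions for $a$ vanish at $o$, are constant on the pairs and have mean zero. Thus

$$\lambda_k/\lambda_{k+1}=t=\pi(o),\qquad\mathcal E(X^*)=kt .$$

We have $X^*(o)=0$. The pairs, each of weight $(1-t)/(k+1)$, are represented by points $z_j$ with

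$$|z_j|^2=\frac k{1-t},\qquad|z_i-z_j|^2=\frac{2(k+1)}{1-t}\quad(i\ne j).$$

With $k+1$ centres, two of these $k+2$ points share a nearest centre. Merging two pairs costs 1, and merging $o$ with a pair costs $kt/(1+kt)$. This proves the formula.

Now let $\mathcal P$ be given. If a class meets two pairs $i$ and $j$, let $f$ be the coordinate of $X^*$ in the direction $z_i-z_j$. Then $S^2(\mathcal P,f)\ge1/2$. Otherwise each class contains exactly one pair, and $o$ lies with some pair $j$. The coordinate $f$ in the direction $z_j$ then has $S^2(\mathcal P,f)=kt/(1+kt)$. In both cases $\mathcal E(f)=t$, and the assertion follows from $kt\le1$. □

Letting $t\to0$ shows that the leading constants in Theorems 2.2 and 2.3 are best possible for each $k$. The second assertion shows that the randomness in Corollary 2.4 is needed.

**Proposition 5.2.** *Fix $\ell\ge1$. For $m>\ell$, let $G$ be the cube $\{-1,1\}^m$, let $k+1=\sum_{i\le\ell}\binom mi$, and let $X(x):=x$. Then $X$ is spectral, $t=\ell/(\ell+1)$, and*

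$$S_{k+1}^2(X)\ge(\ell+1-o(1))\frac{Q(X)}{\lambda_{k+1}}\qquad(m\to\infty).$$

**Proof.** The eigenvalues are $2i/m$ with multiplicity $\binom mi$, and the coordinates of $X$ belong to $2/m$. So $\mathcal E(X)=m/(\ell+1)$.

If a class $A$ has mean $c$, Jensen's inequality gives

$$\pi(A)e^{|c|^2}\le\sum_x\pi(x)e^{c\cdot x}\le e^{|c|^2/2}.$$

Thus $|c|^2\le2\ln(1/\pi(A))$. Summing over the classes with weights $\pi(A)$, we get

$$S_{k+1}^2(X)\ge m-2\ln(k+1)\ge m-2\ell\ln(m+1).\qquad\square$$

For $\ell=1$ we have $X=X^*$, so the constant $C$ in Theorem 2.2 must be at least 2. Large values of $\ell$ show that, without a gap assumption, Theorem 2.3 fails for every constant factor.

For uniform vertex weights, Section 3 of [1] calls clusters well separated when their diameters are below $1/2$ in our normalization. If the hypothesis of Conjecture 5.2 of [1] is read in this way, the next observation gives (2.1) for all $k\ge2$.

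**Proposition 5.3.** *If the classes of some $(k+1)$-partition $\mathcal P$ have diameter at most $1/2$ in the representation $X^*$, then*

$$S^2(\mathcal P,X^*)\le\frac87\cdot\frac{\lambda_1+\dots+\lambda_k}{\lambda_{k+1}} .$$

**Proof.** A variance is half the mean squared distance of two independent points. Hence $S^2(\mathcal P,X^*)=\operatorname{tr}\Pi(I-M_{\mathcal P})\le1/8$, and $\|M_{\mathcal P}-\Pi\|^2\le1/8$ by (1.2).

Let $V_i,V_j$ be distinct classes with means $c_i,c_j$, and put $f:=1_{V_i}/\pi(V_i)-1_{V_j}/\pi(V_j)$. Then

$$|c_i-c_j|^2=\|\Pi f\|^2\ge\tfrac78\|f\|^2\ge\tfrac72 .$$

So representatives from different classes are at distance at least $\sqrt{7/2}-1>\sqrt{1/2}$.

For $x\in V_j$ let $H(x)$ be the vector $X^*(x)-c_j$, placed in the $j$th of $k+1$ orthogonal copies of $\mathbb R^k$. Then $|H(x)-H(y)|\le|X^*(x)-X^*(y)|$ for all $x,y$, and $M_{\mathcal P}H=0$. By (1.1), $\|H\|^2\le\mathcal E(X^*)+\|H\|^2/8$. Since $\|H\|^2=S^2(\mathcal P,X^*)$, the proof is complete. □

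Our examples do not decide whether the correction term of Theorem 2.2 is needed when $t$ is small. We leave this open.

**Problem 5.4.** Is there an absolute constant $t_1>0$ such that $\lambda_k\le t_1\lambda_{k+1}$ implies $S_{k+1}^2(X^*)\le(\lambda_1+\dots+\lambda_k)/\lambda_{k+1}$?
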